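# A Short Proof of the Performance Bound for Relay Selection with Sleep Modes

Claude

*Autonomous unpublished manuscript*

Abstract—**Wu, Shroff, and Niu gave a relaxation based algorithm for choosing which relay nodes (RNs) stay awake during a frame. Their main theorem says that the relaxed solution has at most one fractional entry and that the algorithm is within a factor $1+\delta$ of optimal. Here the relay-to-destination power gains and the circuit energies are positive, and $\delta$ is the smaller of their two max-to-min ratios. We prove this theorem in a few lines. After a rescaling, both the gain and the circuit energy of any RN in an optimal set are at most the optimal value, so rounding costs at most $\delta$ times that value. The proof needs no KKT conditions and no comparison of two roundings, and it covers two cases left out of the original argument. Separately, we show that the exact worst-case ratio is $\delta+1/(1+\delta)$ when the fractional entry is always rounded up.**

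## I. Introduction

Over short distances, the energy drawn by radio circuits can matter as much as the energy radiated [2]. A cooperative network therefore faces a tradeoff: each additional active relay node (RN) improves beamforming but has to be powered. Wu, Shroff, and Niu [1] studied this tradeoff for RNs that can go to sleep within a frame, and proposed a relaxation based algorithm (RBA). Its performance bound [1, Proposition 2] is their main theorem, and the only one proved in that paper. We know of no other proof of it.

The algorithm belongs to a classical family. Sorting by ratio and splitting one item goes back to Dantzig [3], and greedy rules for the minimization knapsack problem are analyzed in [4]. In [5] and [6], the capacity constraint is replaced by a convex cost and profit is maximized. In [7], a relaxation for assortment planning is shown to be nearly optimal when the products have similar weights. Our lower bound is the standard Lagrangian sufficiency argument [8], written as one inequality. The same splitting of an objective at a threshold ratio appears in [5, Section 4]. The algorithm, its threshold rule, and the comparison with the relaxed optimum are due to [1]. No result of these papers is assumed below.

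This paper makes two contributions. The first is a simpler proof of the full theorem of [1]. The new step is to measure gains in units of energy, after which any single RN of an optimal set bounds the rounding loss. The second is the exact worst-case ratio of RBA with upward rounding, which is not needed for the first.

Section II recalls the model. Section III gives the algorithm and the theorem. Section IV compares the two proofs and gives the exact ratio, and Section V concludes. The proofs are in the appendices.

## II. System Model

### A. Communication process

We use the model of [1]. A source reaches a destination through $M$ RNs. In each frame the channels are measured, the source broadcasts, and a nonempty set $\mathcal C$ of RNs decodes the message and beamforms it to the destination. The other RNs sleep. Let $g_j$ and $h_j$ be the incoming and outgoing channel gains of RN $j$.

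### B. Energy consumption model

Put $a_j=|h_j|^2$, and let $c_j=E_j^c$ be the extra circuit energy of keeping RN $j$ awake. The required rate determines constants $\omega_j$ and $\omega=\omega_d$. The source needs energy $b_j=\omega_j/|g_j|^2$ to reach RN $j$, and beamforming needs energy $\omega/\sum_{j\in\mathcal C}a_j$. All these numbers are assumed positive. The variable part of the energy of a frame is

$$H(\mathcal C)=\max_{j\in\mathcal C}b_j+\frac{\omega}{\sum_{j\in\mathcal C}a_j}+\sum_{j\in\mathcal C}c_j. \tag{1}$$

## III. Fast Mode Transition

### A. Problem formulation

Fixing the source energy fixes the RNs that can decode, say $1,\dots,n$. For nonzero $x\in[0,1]^n$, define

$$f(x)=\frac{\omega}{\sum_j a_jx_j}+\sum_j c_jx_j. \tag{2}$$

For a nonempty set $S$, write $f(S)$ for the value of $f$ at its indicator vector. The selection problem is to find $OPT=\min_S f(S)$, and its relaxation is to minimize $f(x)$ over all nonzero $x\in[0,1]^n$. These are problems (6) and (8) of [1]. Let

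$$\delta_h=\frac{\max_j a_j}{\min_j a_j},\qquad \delta_p=\frac{\max_j c_j}{\min_j c_j},\qquad \delta=\min\{\delta_h,\delta_p\}.$$

### B. Relaxation based algorithm

RBA ranks the RNs by $\nu_j=\omega a_j/c_j$. It takes as much of RN $j$ as it can without letting the accumulated gain $t$ exceed $\sqrt{\nu_j}$. The following is Algorithm 2 of [1], with the computation of $\mu_j$ written out.

**Algorithm 1: RBA**

1. Sort the RNs so that $\nu_1\ge\dots\ge\nu_n$, breaking ties arbitrarily. Set $\mu=0$ and $t=0$.
2. For $j=1,\dots,n$: if $\sqrt{\nu_j}\le t$, leave the loop. Otherwise set $\mu_j=\min\{1,(\sqrt{\nu_j}-t)/a_j\}$ and add $\mu_ja_j$ to $t$.
3. Return $K=\{j:\mu_j>0\}=\{1,\dots,k\}$.

From now on $t=\sum_j a_j\mu_j>0$ denotes the final value. A step with $0<\mu_j<1$ brings the accumulated gain to $\sqrt{\nu_j}$, so it is the last. Thus $\mu_j=1$ for $j<k$. Step $k$ leaves $t\le\sqrt{\nu_k}$, with equality if $\mu_k<1$, and the stopping test gives $\sqrt{\nu_{k+1}}\le t$ if $k<n$. Since the $\nu_j$ are sorted,

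$$\mu_j>0\ \Rightarrow\ \nu_j\ge t^2,\qquad\quad \mu_j<1\ \Rightarrow\ \nu_j\le t^2. \tag{3}$$

This is the threshold rule by which [1] specifies $\mu$. We can now state the theorem of [1].

**Proposition 1.** *Let $\omega$ and all $a_j,c_j$ be positive.*

*(a) The vector $\mu$ solves the relaxation and has at most one entry in $(0,1)$. If the $\nu_j$ are distinct, every solution of the relaxation has at most one such entry.*

*(b) The set returned by RBA satisfies $f(K)\le(1+\delta)\,OPT$.*

See Appendix A for the proof.

In [1], ties among the $\nu_j$ are excluded as events of probability zero. Only the second sentence of (a) needs this exclusion, and it can fail without it: for $\omega=1$ and $a=c=(1,1)$, the point $(1/2,1/2)$ solves the relaxation. The appendix of [1] analyzes a variant that returns the better of $K$ and $K\setminus\{k\}$. Its cost is at most $f(K)$, so (b) covers it too.

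The bound passes to the full objective (1). Number all $M$ RNs so that $b_1\le\dots\le b_M$, let $K_i$ be the output of RBA on the first $i$ of them, and keep the $K_i$ with the least $H(K_i)$. If $\mathcal C^\star$ minimizes $H$ and has largest index $i$, then

$$H(K_i)\le b_i+(1+\delta)f(\mathcal C^\star)\le(1+\delta)H(\mathcal C^\star).$$

Here $\delta$ may be computed over all $M$ RNs, since deleting RNs cannot increase it.

## IV. Performance Evaluation

### A. Comparison with the original proof

The argument in [1] obtains the optimality of $\mu$ from convexity and the KKT conditions, with two families of multipliers. It then considers both roundings of $\mu$. For downward rounding, it bounds a quotient of two objective values by $1+\mu_k\delta_h/(k-1)$. The bound involving $\delta_p$ needs a second quotient estimate, which is left to the reader.

In Appendix A, the single line (5) replaces the KKT analysis, and the single line (6) replaces both quotient estimates. Only one rounded set occurs.

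The shorter argument also covers two cases that the $\delta_h$ estimate of [1] does not:

- **The case $k=1$.** Downward rounding then gives the empty set, and the estimate divides by zero. The two-RN example in [1, Section III-D] is of this kind, with $\mu=(1/20,0)$.
- **The algorithm as printed.** Algorithm 2 of [1] always rounds up, whereas the estimate concerns rounding down.

### B. Worst-case ratio

The same rescaling gives the best possible constant for Algorithm 1.

**Proposition 2.** *Under the assumptions of Proposition 1, the output of Algorithm 1 satisfies*

$$f(K)\le\Big(\delta+\frac1{1+\delta}\Big)OPT.$$

*For each $\delta\ge1$, no smaller factor holds for all instances with that value of $\delta$.*

See Appendix B for the proof.

For example, if the RNs have equal gains or equal circuit energies, the guarantee improves from $2$ to $3/2$. The upper bound also holds for the variant that takes the better rounding, but we do not claim that it is tight for that variant.

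## V. Conclusion

For positive gains and circuit energies, the bound of Wu, Shroff, and Niu follows from two observations. Rounding up costs at most the circuit energy of one RN. After rescaling, a comparison with any RN of an optimal set shows that this energy is at most $\delta\cdot OPT$. A finer account of the rounding loss gives the tight ratio $\delta+1/(1+\delta)$ for upward rounding.

## Appendix A: Proof of Proposition 1

*Proof:* Multiply $\omega$, $t$, and all $a_j$ by the common factor $\omega/t^2$. This preserves $f$, $\delta_h$, $\delta_p$, the relation $t=\sum_j a_j\mu_j$, and (3). So we may assume $\omega=t^2$, and (3) becomes

$$\mu_j>0\ \Rightarrow\ c_j\le a_j,\qquad\quad \mu_j<1\ \Rightarrow\ a_j\le c_j. \tag{4}$$

(a) Use $t^2/s\ge 2t-s$ with $s=\sum_j a_jx_j>0$, and then (4) term by term:

$$f(x)\ \ge\ 2t+\sum_j(c_j-a_j)x_j\ \ge\ 2t+\sum_j(c_j-a_j)\mu_j\ =\ t+\sum_jc_j\mu_j\ =\ f(\mu). \tag{5}$$

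So $\mu$ is a minimizer, and by construction only $\mu_k$ can be fractional. Any minimizer $x$ gives equality in (5), which forces $x_j=\mu_j\in\{0,1\}$ unless $c_j=a_j$, that is, unless $\nu_j=t^2$. If the $\nu_j$ are distinct, there is at most one such $j$.

(b) By (5), $t\le f(\mu)\le OPT$. Take any RN $j$ in an optimal set. Then $c_j\le OPT$. Also $a_j\le OPT$, because $a_j\le t$ if $\mu_j=1$, and $a_j\le c_j$ otherwise. Hence

$$c_k\le\delta_p\,c_j\le\delta_p\,OPT,\qquad\quad c_k\le a_k\le\delta_h\,a_j\le\delta_h\,OPT. \tag{6}$$

Raising $\mu_k$ to $1$ does not increase the first term of (2) and adds at most $c_k$ to the second. Therefore $f(K)\le f(\mu)+c_k\le(1+\delta)\,OPT$. ■

## Appendix B: Proof of Proposition 2

*Proof:* Rescale as in Appendix A. If $\mu_k=1$, then $f(K)=f(\mu)\le OPT$. So assume $\mu_k<1$, in which case (4) gives $a_k=c_k$.

Suppose $k\ge2$. Then $\mu_1=1$, so $c_1\le a_1\le t$. Put $u=(1-\mu_k)a_k$. We have $u\le a_k=c_k\le\min\{\delta_ha_1,\delta_pc_1\}\le\delta t$. Since $u^2/(t+u)$ increases with $u\ge0$,

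$$f(K)-f(\mu)=\frac{t^2}{t+u}-t+u=\frac{u^2}{t+u}\le\frac{\delta^2}{1+\delta}\,t.$$

The bound follows from $t\le f(\mu)\le OPT$ and $1+\delta^2/(1+\delta)=\delta+1/(1+\delta)$.

Suppose $k=1$. Then $t<a_1=c_1$, and (4) gives $a_j\le c_j$ for every $j$. Let $S$ be an optimal set, with total gain $s$. If $s\ge a_1$, then

$$OPT\ge t^2/s+s\ge t^2/a_1+a_1=f(K),$$

because $t^2/s+s$ increases for $s\ge t$. If $s<a_1$, take $j\in S$. Then $c_1=a_1\le\min\{\delta_ha_j,\delta_pc_j\}\le\delta c_j$, so $f(K)\le t^2/s+\delta c_j\le\delta\,OPT$.

For tightness, fix $d\ge1$ and $0<\varepsilon<1/2$, and consider the unscaled instance

$$\omega=1,\qquad a=(1,d),\qquad c=(\varepsilon,\,d-\varepsilon).$$

Since $d-\varepsilon>d\varepsilon$, we have $\delta_p>d=\delta_h$, so $\delta=d$. The same inequality gives $\nu_1>\nu_2$, and $\nu_2=d/(d-\varepsilon)>1$. The first step of RBA therefore sets $\mu_1=1$ and $t=1$, and the second step admits RN 2. Thus $f(K)=d+1/(1+d)$, while $OPT\le f(\{1\})=1+\varepsilon$. Let $\varepsilon\to0$. ■
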